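# Recall Is Cheap and Precision Is Hard: The Polynomial-Time Risk of Cost-Sensitive Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted composite loss of Cost-Sensitive Positive and Unlabeled learning (CSPU) is convex only when a false negative costs at least as much as a false positive. We ask whether this asymmetry belongs to the loss or to the learning problem, and show that it reflects a computational barrier. Suppose the classes are separable with margin $D^{-1/2}$. Let $\pi$ be the class prior, let $n_{\rm p},n_{\rm u}$ be the sample sizes, and put $m=\min(n_{\rm p},\pi n_{\rm u})$. Relative to the size of the positive class, exhaustive search makes both kinds of error at rate $\tilde O(D/m)$. We prove that CSPU with a large enough cost ratio makes false negatives at the optimal rate $D/n_{\rm p}$ and false positives at rate $\sqrt{D/m}$. Moving the threshold of an unweighted classifier cannot achieve this. Assuming the hypergraphic planted clique conjecture, no polynomial-time learner improves the false-positive exponent, even if it keeps only a small constant recall. These results determine the polynomial-time minimax risk for all costs and degrees of imbalance, up to constants and an arbitrarily small loss in the exponent.

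*Keywords:* positive and unlabeled learning (PU learning), cost-sensitive learning, class imbalance, generalization bound, planted clique

## 1. Introduction

Positive and Unlabeled learning (PU learning) builds a classifier from examples of one class and an unlabeled sample of the population. The two kinds of mistake rarely matter equally. A screening test should miss few patients, whereas a retrieval system should return few irrelevant documents.

Chen, Gong and Yang [1] therefore attach costs $c_1$ and $c_{-1}$ to false negatives and false positives in the unbiased risk of [2]. Their CSPU algorithm charges each labeled example the weighted composite loss $c_1\ell(z)-c_{-1}\ell(-z)$, where $\ell$ is the double hinge loss. This function equals $(c_1-c_{-1})\ell(z)-c_{-1}z$, so it is convex exactly when $c_1\ge c_{-1}$. The method can favor recall, but it loses convexity when asked to favor precision.

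One might expect a different loss to remove this restriction. We thus ask: *how small can any efficient PU learner make each of the two errors?* We answer this for classes separated by a margin. In the notation of the abstract, our contributions are as follows.

- With a cost ratio of order $n_{\rm p}/\sqrt{Dm}$, CSPU has false-negative rate at most $5D/n_{\rm p}$ and normalized false-positive rate at most $10\sqrt{D/m}$ (Theorem 2).
- A ratio of this order is necessary for CSPU, however the regularization and the decision threshold are tuned (Theorem 3).
- Exhaustive search reduces false positives to $\tilde O(D/m)$ (Proposition 4). Under the hypergraphic planted clique conjecture, efficient learners with constant recall cannot beat the exponent $1/2$. The ordinary planted clique conjecture already gives a polynomial gap (Theorem 6).
- Consequently, the best worst-case risk attainable in polynomial time is essentially
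$$\min\Big\{\pi c_1,\ c_{-1},\ \pi c_1\frac{D}{n_{\rm p}}+\pi c_{-1}\sqrt{\frac Dm}\Big\},$$
and CSPU or a constant classifier attains it (Corollary 9).

Section 2 discusses earlier work. Section 3 fixes the setting, and Section 4 studies the optimality conditions of CSPU. Section 5 proves the upper and lower bounds, Section 6 combines them, and Section 7 concludes.

## 2. Related Work

### 2.1. PU Learning

Liu et al. [3] proposed to accept all labeled examples while accepting as few unlabeled ones as possible. Finite-sample bounds for VC classes appear there and in [4]. Proposition 4(a) adapts this principle to margins and serves only as a benchmark.

Du Plessis et al. [2] introduced the convex unbiased risk. Charoenphakdee and Sugiyama [5] observed, before [1], that its cost-weighted version is guaranteed to be convex for only one ordering of the costs. The generalization bounds of [1, 6] control the total error at a square-root rate, so that order in Theorem 2 is familiar. The new point there is that the cost ratio changes the convergence rate of one of the two errors. Our proof combines loss factorization [7] with the leave-one-out method for kernel machines (see [8]).

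### 2.2. Computational Limits of Learning

The closest lower bounds concern halfspaces with symmetric label noise. Diakonikolas et al. [9, 10] showed that efficient statistical query algorithms and low-degree tests need a number of examples quadratic in $1/\epsilon$ to reach excess error $\epsilon$. As summarized in [11], the lower bound is roughly $\sqrt D/\epsilon^2+D/\epsilon$ and the upper bound is roughly $D/\epsilon^2$.

Those results corrupt both labels and count total error. In PU learning every observed label is correct, and the two errors turn out to behave differently. Our lower bound is conditional, but it covers all polynomial-time learners and matches the upper bound in $D$, $\pi$, the costs and both sample sizes.

Deriving sample lower bounds from average-case assumptions follows [12, 13]. Our assumption comes from [14, 15]. The second of our two constructions uses the planted biclique distribution of [16] and the standard unfolding of an adjacency tensor.

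## 3. The Problem and the Algorithm

### 3.1. Problem Setting

Fix a known prior $0<\pi\le1/2$ and a known integer $D\ge1$. A problem in $\mathcal P(D,\pi)$ consists of class-conditional distributions $P_{\rm p},P_{\rm n}$ on the unit ball of a Hilbert space, such that some $w^*$ satisfies
$$\|w^*\|^2\le D,\qquad y\langle w^*,x\rangle\ge1\quad\text{almost surely}.$$
Kernel models are included by taking $x$ to be the feature vector.

The learner receives $n_{\rm p}$ independent draws from $P_{\rm p}$ and $n_{\rm u}$ from $P_{\rm u}=\pi P_{\rm p}+(1-\pi)P_{\rm n}$. We write $n=n_{\rm p}+n_{\rm u}$ and $m=\min(n_{\rm p},\pi n_{\rm u})$, and assume $m\ge D$ throughout.

For a classifier $h$, define
$$\mathrm{FN}=P_{\rm p}(h=-1),\qquad \mathrm{FP}=\frac{1-\pi}{\pi}P_{\rm n}(h=+1).$$
Both count errors per member of the positive class. Recall is $1-\mathrm{FN}$, and precision is $(1-\mathrm{FN})/(1-\mathrm{FN}+\mathrm{FP})$. The cost-sensitive risk of [1] is
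$$R=\pi\,(c_1\mathrm{FN}+c_{-1}\mathrm{FP}).\tag{1}$$

### 3.2. Cost-Sensitive PU Classification

Let $\ell(z)=\max\{-z,0,(1-z)/2\}$. CSPU with training cost ratio $\kappa\ge1$ minimizes
$$\frac1{n_{\rm p}}\sum_{i}\big[\kappa\ell(\langle w,x_i^{\rm p}\rangle)-\ell(-\langle w,x_i^{\rm p}\rangle)\big]+\frac1{\pi n_{\rm u}}\sum_j\ell(-\langle w,x_j^{\rm u}\rangle)+\frac\lambda2\|w\|^2\tag{2}$$
and predicts $+1$ when $\langle w,x\rangle>0$. Up to scaling, this is the RKHS-regularized problem (12) of [1]. It is a convex quadratic program and can be solved in polynomial time. We allow $\kappa$ to differ from the ratio $c_1/c_{-1}$ used for evaluation.

## 4. Optimization

Index all training points by $t$, and let $y_t$ be their true labels. Since $\ell(-z)=\ell(z)+z$, objective (2) equals
$$\sum_t\big[\omega_t\ell(y_t\langle w,x_t\rangle)+\beta_t\langle w,x_t\rangle\big]+\frac\lambda2\|w\|^2,\tag{3}$$
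where
$$(\omega_t,\beta_t)=\Big(\frac{\kappa-1}{n_{\rm p}},-\frac1{n_{\rm p}}\Big)\ \text{for labeled }t,\qquad (\omega_t,\beta_t)=\Big(\frac1{\pi n_{\rm u}},\frac{\mathbb 1\{y_t=1\}}{\pi n_{\rm u}}\Big)\ \text{otherwise}.$$
Note that $|\beta_t|\le1/m$.

Let $w$ be the minimizer, $z_t=y_t\langle w,x_t\rangle$, and $\Delta=\sum_t\beta_tx_t$. Optimality gives $\alpha_t\in-\omega_t\partial\ell(z_t)$ with
$$\lambda w+\Delta=\sum_t\alpha_ty_tx_t.\tag{4}$$
Thus $0\le\alpha_t\le\omega_t$, with $\alpha_t=0$ if $z_t>1$ and $\alpha_t\ge\omega_t/2$ if $z_t<1$.

Let $w^{(t)}$ minimize (3) with term $t$ deleted and the other weights unchanged. The next lemma holds for any number of terms.

**Lemma 1.** *(a) The sum $A=\sum_t\alpha_t$ is at most $\lambda D+\sqrt D\|\Delta\|$.*

*(b) If $\lambda\ge2/m$ and $y_t\langle w^{(t)},x_t\rangle\le0$, then $\alpha_t\ge\frac12\min(\omega_t,\lambda)$.*

*Proof.* (a) Let $v$ be the vector in (4). Then
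$$\langle v,w\rangle=\sum_t\alpha_tz_t\le A\le\langle v,w^*\rangle\le\sqrt D\|v\|.$$
Hence $\|v\|^2=\lambda\langle v,w\rangle+\langle v,\Delta\rangle\le\|v\|(\lambda\sqrt D+\|\Delta\|)$. Now use $A\le\sqrt D\|v\|$ again.

(b) The claim is immediate if $z_t<1$. Otherwise $\|w-w^{(t)}\|\ge1$. The objective without term $t$ is $\lambda$-strongly convex and has the subgradient $(\alpha_ty_t-\beta_t)x_t$ at $w$. Therefore $\lambda\le\lambda\|w-w^{(t)}\|\le\alpha_t+1/m$, which gives $\alpha_t\ge\lambda/2$. □

## 5. Theoretical Analyses

### 5.1. Generalizability Analysis

**Theorem 2.** *Let $2\le\lambda\sqrt{Dm}\le5/2$. On every problem in $\mathcal P(D,\pi)$, CSPU satisfies*
$$\mathbb E[\mathrm{FN}+\mathrm{FP}]\le10\sqrt{\frac Dm},\qquad \mathbb E\,\mathrm{FN}\le\max\Big\{\frac{10}{\kappa-1}\sqrt{\frac Dm},\ \frac{5D}{n_{\rm p}}\Big\},\tag{5}$$
*where the second bound requires $\kappa>1$. In particular, $\mathbb E\,\mathrm{FN}\le5D/n_{\rm p}$ whenever*
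$$\kappa\ge\kappa^*:=1+2n_{\rm p}/\sqrt{Dm}.$$

*Proof.* The vector $\Delta$ has mean zero, and independence gives $\mathbb E\|\Delta\|^2\le1/n_{\rm p}+1/(\pi n_{\rm u})\le2/m$.

Add to (3) one more independent point, either labeled or unlabeled, weighted like the others of its kind. For the enlarged problem, $\mathbb E\|\Delta\|\le\sqrt{2/m}+1/m\le2.5/\sqrt m$. Lemma 1(a) then gives $\mathbb EA\le5\sqrt{D/m}$. Lemma 1(b) applies because $\lambda\ge2/\sqrt{Dm}\ge2/m$.

Deleting any point of the added kind leaves an ordinary run of CSPU, for which the deleted point is an independent test point.

If the added point is unlabeled, Lemma 1(b) shows that at most $2\pi n_{\rm u}A$ unlabeled points are misclassified when left out. Hence
$$(n_{\rm u}+1)\,\pi\,\mathbb E[\mathrm{FN}+\mathrm{FP}]\le2\pi n_{\rm u}\mathbb EA.$$
If it is labeled, the same count gives
$$(n_{\rm p}+1)\,\mathbb E\,\mathrm{FN}\le2\max\{n_{\rm p}/(\kappa-1),\,1/\lambda\}\,\mathbb EA.$$
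Substituting the bounds on $\mathbb EA$ and $\lambda$ proves (5). □

### 5.2. Necessity of the Costs

A common alternative to cost weighting is to train without costs and then move the threshold. The next theorem shows that this cannot replace the factor $1/\kappa$ in (5).

**Theorem 3.** *Let $D\ge180$ and $\kappa\ge1$. There is a problem in $\mathcal P(D,\pi)$ on which CSPU, with any data-dependent $\lambda>0$ and any data-dependent threshold on $\langle w,x\rangle$, has*
$$\mathbb ER\ge c\min\Big\{c_{-1},\ \frac{\pi c_1}{\kappa}\sqrt{\frac Dm}\Big\}.$$
*Here and below, $c>0$ denotes an absolute constant.*

*Proof.* Put $B=\lfloor D/90\rfloor\ge2$ and $s=\sqrt{B/m}/(300\kappa)$. For $b\le B$, define
$$u_b=e_{2b-1}/3,\qquad v_b=(-2e_{2b-1}+e_{2b})/3,$$
where the $e_i$ are orthonormal. Let $P_{\rm p}$ give mass $q=(1-s)/B$ to each $u_b$ and $s/B$ to each $v_b$. Let $P_{\rm n}$ be uniform on the points $-u_b$. The separator $\sum_b(3e_{2b-1}+9e_{2b})$ has squared norm $90B\le D$.

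By (4), each labeled point enters $\lambda w$ with a coefficient in $[1/n_{\rm p},\kappa/n_{\rm p}]$. Each unlabeled point enters with a coefficient in $[-1/(\pi n_{\rm u}),0]$. Let $N_{\rm p}(\cdot)$ and $N_{\rm u}(\cdot)$ denote sample counts. For every $\lambda$, the component of $\lambda w$ in the $b$-th plane is then $X_bu_b+Y_bv_b$, where
$$X_b\ge Z_b:=\frac{N_{\rm p}(u_b)}{n_{\rm p}}-\frac{N_{\rm u}(u_b)}{\pi n_{\rm u}},\qquad Y_b\le W_b:=\frac{\kappa N_{\rm p}(v_b)}{n_{\rm p}}.$$
Consequently $9\lambda\langle w,v_b+u_b\rangle=3Y_b-X_b\le3W_b-Z_b$.

The variable $Z_b$ is a sum of independent centered terms bounded by $1/m$. Its variance $\sigma^2$ is at least $q/(2m)\ge1/(4Bm)$. By the Berry–Esseen theorem, the distribution function of $Z_b/\sigma$ is within $1/(m\sigma)\le2/\sqrt{90}$ of the standard normal one. Thus
$$\Pr\big[Z_b\ge1/(8\sqrt{Bm})\big]\ge\Pr[Z_b\ge\sigma/4]\ge0.18.$$
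Markov's inequality gives $\Pr[3W_b\ge1/(8\sqrt{Bm})]\le0.08$.

With probability at least $0.1$, the positive point $v_b$ therefore scores below the negative point $-u_b$ for all $\lambda$. Every threshold then misclassifies one of them, at a cost of at least $B^{-1}\min\{\pi c_1s,c_{-1}/2\}$. Summing over $b$ finishes the proof. □

### 5.3. Learning without a Time Limit

**Proposition 4.** *(a) Some learner has $\mathbb E\,\mathrm{FN}=O(D\log n/n_{\rm p})$ and $\mathbb E\,\mathrm{FP}=O(D\log n/m)$ on all of $\mathcal P(D,\pi)$.*

*(b) If $D\ge20$, every learner has $\mathbb ER\ge c\min\{c_{-1},\pi c_1D/n_{\rm p}\}$ on some problem in $\mathcal P(D,\pi)$.*

*Proof.* (a) Consider the halfspaces whose weight vector is a signed sum of at most $D$ training points, with repetition allowed. They have at most $(2n+1)^D$ descriptions. The perceptron makes at most $D$ updates on separable data of this margin [17], so one of these halfspaces agrees with all $n$ true labels.

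Among those accepting every labeled point, choose an $h$ that accepts the fewest unlabeled points. In the unlabeled sample, let $X_1$ count the positives it rejects and $X_2$ the negatives it accepts. Minimality gives $X_2\le X_1$.

Put $\Lambda=D\ln(2n+1)+\ln(3n)$. For a binomial variable $X$, each of the inequalities $X\le2\mathbb EX+2\Lambda$ and $\mathbb EX\le2X+2\Lambda$ fails with probability at most $e^{-\Lambda}$. For each description, condition on the points it uses and apply these inequalities to the remaining points. With probability at least $1-1/n$, we obtain
$$(n_{\rm p}-D)\mathrm{FN}\le2\Lambda,\qquad X_1\le2\pi n_{\rm u}\mathrm{FN}+2\Lambda+D,\qquad \pi(n_{\rm u}-D)\mathrm{FP}\le2X_2+2\Lambda.$$
Since $D\le\Lambda$ and $n_{\rm u}\ge2D$, it follows that $\mathrm{FN}\le3\Lambda/n_{\rm p}$ and $\mathrm{FP}=O(\Lambda/m)$. The exceptional event adds at most $1/n$ and $1/(\pi n)\le1/m$ to the two expectations.

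(b) Put $t=\lfloor D/20\rfloor$ and $M=t+\lceil2n_{\rm p}(1-\pi)/\pi\rceil$. Among the points $(e_0+e_j)/2$, $1\le j\le M$, declare a uniformly random $t$-subset $S$ positive, and let $P_{\rm n}$ be uniform on the rest. Give each point of $S$ the $P_{\rm p}$-mass
$$q=\frac{1-\pi}{\pi(M-t)}\in\Big[\frac1{4n_{\rm p}},\frac1{2n_{\rm p}}\Big],$$
and place the remaining positive mass at $-e_0/2$. The separator $-2e_0+4\sum_{j\in S}e_j$ has squared norm at most $D$, and $P_{\rm u}$ does not depend on $S$.

Suppose that $J$ points of $S$ are absent from the labeled sample. Given the data, they form a uniform subset of the $M-t+J$ absent points. A classifier accepting a fraction $\rho$ of the absent points has conditional expected risk at least
$$(1-\rho)\pi c_1qJ+\rho(1-\pi)c_{-1}\ge(J/t)\min\{\pi c_1qt,\ c_{-1}/2\}.$$
Finally, $\mathbb EJ/t=(1-q)^{n_{\rm p}}\ge1/2$. □

### 5.4. Computational Complexity Analysis

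Let $\mathcal G_k(N)$ be the random $k$-uniform hypergraph on $[N]$ whose edges appear independently with probability $1/2$. Obtain $\mathcal G_k(N,K)$ by adding all edges inside a uniformly random $K$-set.

**Assumption 5 (HPC$_k$).** *For each fixed $\tau\in(0,1/2)$ and $K=2\lfloor N^{1/2-\tau}/2\rfloor$, no randomized polynomial-time test distinguishes $\mathcal G_k(N)$ from $\mathcal G_k(N,K)$ with both error probabilities tending to zero.*

This is a weak form of Conjecture 1 of [15]. For $k=2$ it is the planted clique conjecture.

A *regime* assigns rational parameters $(D,\pi,n_{\rm p},n_{\rm u},c_1,c_{-1})$ to each large integer $r$. They must be computable in time $r^{O(1)}$ and satisfy
$$\lceil m/D\rceil=r,\qquad n\le r^{O(1)},\qquad D\ge r^a\ \text{ for some fixed }a>0.$$
An *efficient learner* is a randomized algorithm that receives the parameters, the samples and a test point, and outputs a label in polynomial time. Its classifier need not be a halfspace.

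**Theorem 6.** *Fix a regime, an efficient learner, and $\delta,\xi\in(0,1/2)$.*

*(a) If HPC$_k$ holds for every $k$, then for infinitely many $r$ some problem in $\mathcal P(D,\pi)$ has*
$$\mathbb E\,\mathrm{FP}\ge r^{-1/2-\delta}\,(1-\mathbb E\,\mathrm{FN}-\xi).\tag{6}$$

*(b) If $n_{\rm p}\le rD$ and $D\ge r^{1/3}$, then HPC$_2$ alone gives the same conclusion with $r^{-2/3-\delta}$ in place of $r^{-1/2-\delta}$.*

The natural reduction would validate the learned classifier on held-out data. This fails because, at constant recall, the available PU data are too few to measure such a small false-positive rate. We instead symmetrize the learner and recover the clique from its acceptance probabilities. A definition and a lemma prepare this step.

**Definition 7 (Block).** A block consists of the following, all efficiently computable or samplable:

- a finite set $\mathcal X$ and a finite set of secrets $S$;
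- a finite group acting on both sets, transitively on the secrets;
- distributions $P_S,Q_S$ on $\mathcal X$, which each group element $\sigma$ carries to $P_{\sigma S},Q_{\sigma S}$;
- a number $\theta\in(0,1/2]$, which defines $U_S=(1-\theta)P_S+\theta Q_S$;
- a map $\phi$ from $\mathcal X$ to a unit ball, and vectors $w_S$ with $\|w_S\|^2\le D_0$, such that $\langle w_S,\phi(x)\rangle$ is at least $1$ under $P_S$ and at most $-1$ under $Q_S$.

Suppose $D\ge2D_0$, and put $B=\lfloor(D-1)/D_0\rfloor\ge D/(4D_0)$. Take copies $\phi_1,\dots,\phi_B$ of $\phi$ in orthogonal subspaces, and one further orthogonal unit vector $e_0$. Given secrets $S_1,\dots,S_B$, define the *direct sum* by
$$P_{\rm p}=\frac1B\sum_b\phi_b(P_{S_b}),\qquad (1-\pi)P_{\rm n}=\frac{\pi\theta}{(1-\theta)B}\sum_b\phi_b(Q_{S_b})+\Big(1-\frac\pi{1-\theta}\Big)\delta_{e_0},$$
where $\delta_{e_0}$ is a point mass.

This problem lies in $\mathcal P(D,\pi)$, because it has a separator of squared norm at most $BD_0+1\le D$. An unlabeled point falls in copy $b$ with probability $\pi/((1-\theta)B)$, and it then has law $\phi_b(U_{S_b})$.

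**Lemma 8.** *Suppose the learner has $\mathbb E\,\mathrm{FP}<\theta(1-\mathbb E\,\mathrm{FN}-\xi)$ on every direct sum. Then there is an efficient procedure, called a trial, with the following properties for every unknown secret $S$.*

*It uses on average $n_{\rm p}/B$ independent draws from $P_S$ and at most $2\pi n_{\rm u}/B$ from $U_S$. It returns a random classifier $g$ on $\mathcal X$ whose acceptance probability $p_S(x)=\Pr[g(x)=+1]$ satisfies*
$$p_{\sigma S}(\sigma x)=p_S(x)\ \text{ for all }\sigma,\qquad \mathbb E_{P_S}p_S-\mathbb E_{Q_S}p_S>\xi.\tag{7}$$

*Proof.* Choose $b$ and $\sigma$ uniformly. Choose independent uniform secrets for the other copies, and regard $\sigma S$ as $S_b$. Generate the two training samples. Whenever a point of copy $b$ is needed, request a draw $x$ from $P_S$ or $U_S$ and use $\phi_b(\sigma x)$. Run the learner to obtain $h$, and set $g(x)=h(\phi_b(\sigma x))$.

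Uniformity of $\sigma$ gives the invariance in (7). Moreover, $S_1,\dots,S_B$ are independent, uniform, and independent of $b$. Writing bars for averages over the secrets and the training, we obtain
$$\mathbb E_{P_S}p_S=1-\overline{\mathrm{FN}},\qquad \theta\,\mathbb E_{Q_S}p_S\le\overline{\mathrm{FP}}<\theta(1-\overline{\mathrm{FN}}-\xi).$$
This proves the inequality in (7). □

*Proof of Theorem 6.* For (a), suppose that (6) fails on all problems for all large $r$. Fix $k$ with $(k-3)\delta\ge3$ and $(k-3)a\ge1$, and take $\tau=1/k$. Given a hypergraph $G$ on $N$ vertices, set $r=N^{k-3}$.

Both blocks below satisfy
$$D_0=o(N),\qquad\theta=o(1),\qquad\theta=\Omega((K/N)^k)=\Omega(N^{-k/2-1}).$$
Since $D\ge N$ and $r^{-1/2-\delta}\le N^{-k/2-3/2}$, Lemma 8 applies for large $N$.

Our test lists polynomially many vertex sets, and accepts if one of them is a clique of size at least $K/2$. Under $\mathcal G_k(N)$, such a clique exists with probability at most $N^{K/2}2^{-\binom{K/2}{k}}=o(1)$. It remains to find one with probability $1-o(1)$ in the planted case. Condition on the planted set $C$. Since $m\le rD$, at least one of the following cases holds.

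**Case 1: $n_{\rm p}\le rD$.** Here the clique is a region from which the labeled examples are absent.

*The block.* Let $\mathcal X$ consist of the $k$-subsets of $[N]$. The secrets are the $K$-subsets, and the group consists of all permutations of $[N]$. Let $Q_S$ be uniform on $\{x:x\subseteq S\}$, and let $P_S$ be uniform on its complement. With $\theta=\binom Kk/\binom Nk$, the mixture $U_S$ is uniform on $\mathcal X$ and can be sampled without knowing $S$. Put
$$\phi(x)=\frac{(1,\mathbf 1_x)}{k+1},\qquad w_S=(k+1)\,(2k-1,\,-2\cdot\mathbf 1_S).$$
Then $\langle w_S,\phi(x)\rangle=2k-1-2|x\cap S|$, as required, and $D_0=O(K)$. The unknown secret is $S=C$.

*Sampling $P_S$.* Let $M=\binom Nk-\binom Kk$ and $T=\lfloor M/4\rfloor$. Each point in the support of $P_S$ is independently a non-edge of $G$ with probability $1/2$, and there are no other non-edges. List the non-edges in random order. With probability $1-o(1)$ there are at least $T$. Given this event, the first $T$ are a uniform sample without replacement from the support.

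Generate draws as follows. If $j$ distinct points have appeared so far, repeat a uniformly chosen one of them with probability $j/M$. Otherwise take the next listed point. This produces $T$ independent draws from $P_S$.

Run $L=\lceil\ln^2N\rceil$ trials. They request on average $Ln_{\rm p}/B=O(LrK)=o(N^k)$ draws from $P_S$. By Markov's inequality, $T$ draws suffice with probability $1-o(1)$.

*Decoding.* By invariance, $p_S(x)=q_{|x\cap S|}$ for some numbers $q_0,\dots,q_k$. By (7), an average of $q_0,\dots,q_{k-1}$ exceeds $q_k+\xi$. Hence $q_j-q_{j+1}>\xi/k$ for some $j<k$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the trial frequencies $\hat p(x)$ are all within $\xi/(2k)$ of $p_S(x)$. For each $(k-1)$-set $I$ and each $I'\subseteq I$, list the union of $I'$ with the $K-|I'|$ vertices $v\notin I$ having the smallest $\hat p(I\cup\{v\})$. When $|I\cap S|=j$ and $I'=I\cap S$, the listed set is $C$.

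**Case 2: $\pi n_{\rm u}\le rD$.** Here the clique is a small cluster in the unlabeled sample.

*The block.* Put $N'=\lfloor N/2\rfloor$, $K'=K/2$ and $\mathcal X=\{\pm1\}^{N'}$. A secret is a vector $s\in\{0,\pm1\}^{N'}$ with $K'$ nonzero entries, and the group consists of the signed permutations. Let $Q_s$ be uniform on $\{\langle s,x\rangle=K'\}$, and let $P_s$ be uniform on $\{\langle s,x\rangle\le K'/2\}$. With $\nu=\lceil\sqrt N\rceil$, put
$$\phi(x)=\tfrac12(1,\,x/\nu),\qquad w_s=(6,\,-8\nu s/K').$$
Then $\langle w_s,\phi(x)\rangle=3-4\langle s,x\rangle/K'$, and $D_0=O(N/K)$. Finally, set $M=\binom{N-N'}{k-1}$ and $\theta=\binom{K'}{k-1}/M$.

By Hoeffding's inequality, $P_s$ is within total variation $e^{-K'/8}$ of uniform. All of the polynomially many draws from $P_s$ can thus be replaced by uniform vectors, at a total cost of $o(1)$.

*Sampling $U_s$.* Repeat everything below for each of the $N$ cyclic intervals $V\subset[N]$ of length $N'$. The counts $|V\cap C|$ change by at most one between consecutive intervals, and their average lies in $(K'-1,K']$. Some interval therefore has $|V\cap C|=K'$. Fix it, identify it with $[N']$, and put $S=V\cap C$ and $s=\mathbf 1_S$.

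Each $(k-1)$-set $e$ disjoint from $V$ defines a row $x\in\mathcal X$, with $x_v=+1$ exactly when $e\cup\{v\}$ is an edge. These $M$ rows are independent. A fraction $\theta$ have law $Q_s$, and the others are uniform.

Read the rows in random order. For an urn of $M$ balls in two colors, the color sequences of $T$ draws with and without replacement differ by at most $4T/M$ in total variation [18]. Hence, for $T=o(M)$, the first $T$ rows are within $o(1)$ of independent draws from $U_s$.

Run $N$ trials. They request on average $O(NrD_0)=O(M/K)$ draws from $U_s$. Thus $T=\lceil M/\sqrt K\rceil$ suffices with probability $1-o(1)$.

*Decoding.* Identify $I\subseteq[N']$ with the vector that equals $+1$ exactly on $I$. As before, (7) gives $p_s(I)=q_{|I\cap S|}$, with $q_j-q_{j+1}>\xi/K'$ for some $j<K'$. For $i,v\in[N']$, define
$$d_i(v)=\begin{cases}p_s([i-1])-p_s([i-1]\cup\{v\}),&v\ge i,\\ p_s([i]\setminus\{v\})-p_s([i]),&v<i.\end{cases}$$
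If $i$ is the $(j+1)$-th smallest element of $S$, then $d_i(v)=q_j-q_{j+1}$ for $v\in S$, and $d_i(v)=0$ otherwise.

These scores involve $O(N^2)$ fixed points of $\mathcal X$. Since $N/K^2\ge N^{2\tau}$, with probability $1-o(1)$ the trials estimate all their acceptance probabilities within $\xi/(4K')$. For each $i$, list the $K'$ vertices with the largest estimated scores. One of the listed sets is the clique $S$.

In both cases the test runs in polynomial time, and it abandons any run that exhausts its draws. Its errors tend to zero, contradicting HPC$_k$. This proves (a).

For (b), use Case 1 with $k=2$, $\tau=\delta/2$ and $r=\lfloor N^{3/2}\rfloor$. Its three requirements hold for large $N$:
$$D\ge r^{1/3}\ge2D_0,\qquad LrK=o(N^2),\qquad\theta=\Theta(N^{-1-\delta})\ge r^{-2/3-\delta}.$$
The same test therefore contradicts HPC$_2$. □

In Case 1, $P_{\rm u}$ does not depend on the secrets. The lower bound thus holds even for a learner that knows the unlabeled distribution exactly.

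The instances also cover the Gaussian kernel used in [1]. At bandwidth one, the function $e^{-\|x\|^2/2}\langle w^*,x\rangle$ has RKHS norm $\|w^*\|$. Passing to that feature space therefore increases $D$ by at most a factor $e$.

## 6. The Optimal Cost-Sensitive Risk

We now combine the bounds. Define
$$\Psi(\epsilon)=\min\{\pi c_1,\ c_{-1},\ \pi c_1D/n_{\rm p}+\pi c_{-1}\epsilon\}.$$

**Corollary 9.** *In every regime, the worst-case expected risk over $\mathcal P(D,\pi)$ satisfies the following.*

*(a) Without a time limit, $O(\log n)\,\Psi(D/m)$ is attainable.*

*(b) In polynomial time, $10\,\Psi(\sqrt{D/m})$ is attainable.*

*(c) If HPC$_k$ holds for all $k$, then for each $\delta\in(0,1/2)$, every efficient learner has risk at least $c\,\Psi((D/m)^{1/2+\delta})$ for infinitely many $r$.*

*Proof.* The constant classifiers have risks $\pi c_1$ and $(1-\pi)c_{-1}$. Parts (a) and (b) then follow from Proposition 4(a) and from Theorem 2 with $\kappa=\lceil\kappa^*\rceil$.

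For (c), put $\epsilon=(D/m)^{1/2+\delta}$, so that $r^{-1/2-\delta}\ge\epsilon/2$. Apply (6) with $\xi=1/4$. Either $\mathbb E\,\mathrm{FN}\ge1/2$ or $\mathbb E\,\mathrm{FP}\ge\epsilon/8$, so the worst-case risk is at least $\frac18\min\{\pi c_1,\pi c_{-1}\epsilon\}$. Combine this with Proposition 4(b) and the inequality
$$\Psi(\epsilon)\le\min\{\pi c_1,\pi c_{-1}\epsilon\}+\min\{c_{-1},\pi c_1D/n_{\rm p}\}.\qquad\square$$

To see the asymmetry, take $\pi=1/2$ and $n_{\rm p}=\pi n_{\rm u}=rD$, and compare two reciprocal cost ratios. The table gives the worst-case risk divided by that of the best constant classifier.

| $c_1/c_{-1}$ | Exhaustive search | Polynomial time |
|---|---|---|
| $r^{3/4}$ | $\tilde O(r^{-1/4})$ | $O(r^{-1/4})$, by CSPU |
| $r^{-3/4}$ | $\tilde O(r^{-1/4})$ | at least $1-\xi$ infinitely often, for every fixed $\xi>0$ |

The last entry follows from (1) and (6) with $\delta=1/4$. Under Assumption 5, exchanging the two costs turns a problem that a quadratic program solves optimally into one on which efficient learners are essentially no better than rejecting everything.

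Finally, if $c_1/c_{-1}\ge n_{\rm p}/\sqrt{Dm}$, the false-negative term of $\Psi(\sqrt{D/m})$ dominates the false-positive term. Proposition 4(b) then shows, with no hardness assumption, that the guarantee in (b) is optimal up to a constant among all learners.

## 7. Conclusion

The one-sided convexity of the weighted composite loss corresponds to a one-sided computational limit in PU learning. Raising the false-negative cost gives CSPU the statistically optimal false-negative rate. Under the hypergraphic planted clique conjecture, no efficient method obtains the corresponding improvement for false positives. The analysis also offers a rule for the tuning problem raised in [1]: for separable classes, the single training ratio $\kappa^*=1+2n_{\rm p}/\sqrt{Dm}$ serves all evaluation costs.

Our upper bounds assume separability and knowledge of $\pi$ and $D$. It remains open to find the polynomial-time rate for overlapping classes, and to derive the exponent $1/2$ from ordinary planted clique.
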